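# Accuracy Limits for Estimating Generalized Transfer Functions of a Quadratic-Bilinear NDS under Uniform and Non-uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the value $H(\mathbf i\omega,\dots,\mathbf i\omega)$ of the $k$-th generalized transfer function of a quadratic-bilinear networked dynamic system (NDS) can be estimated from $N$ steady-state samples in white Gaussian noise. Errors are taken in the worst case over normalized stable single-input single-output networks of arbitrary size. The bounded probing signal and the sampling instants are chosen in advance. With one sinusoid, the best error is of order $N^{-1/(k+2)}$, which a tuned version of the correlation estimate of Zhou and Li attains. Over all experiments, the best error is of order $(\log N)^k/\sqrt N$. The number of sinusoids necessary and sufficient for this rate is two under non-uniform sampling, $\Theta(\log\log N)$ under uniform sampling with a prescribed period, and $\Theta(\log^*N)$ under uniform sampling with a freely chosen period. In particular, no bounded number of sinusoids is rate optimal under uniform sampling, whatever the sampling rate.

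## I. Introduction

Many networked plants are nonlinear and can be measured only slowly. For an NDS with quadratic-bilinear time-invariant (QBTI) subsystems, Zhou and Li [1] proposed a two-stage identification procedure that allows any sampling rate. Its first stage estimates values of generalized transfer functions by correlating a multi-sine response with its harmonics. Its second stage fits the interaction parameters to these values.

Two limitations are pointed out in [1]. Infinitely many higher order terms share each output frequency, so the first stage is biased. In addition, sampling must be uniform, and the removal of this constraint is left as an open issue. It is therefore natural to ask how much accuracy can be gained, and whether uniform sampling has an unavoidable cost.

Several earlier results are related. Separating Volterra orders by varying the input amplitude is classical [2]. Xin, Chiu and Sundaram [3] balance bias against noise in learning a linearization from restarted experiments, and their bound gives roughly $N^{-1/4}$ for twice differentiable dynamics. For analytic functions observed in white noise, the parametric rate is known to hold up to logarithmic factors [4], and Chebyshev polynomials are known to govern optimal designs for polynomial coefficients [5]. These results do not say which designs a multi-sine and a uniform clock can produce. That is the main difficulty here.

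This paper answers both questions in the minimax sense, for equal frequency arguments and under Assumptions 1 and 2 below. No experiment gives an error of smaller order than
$$\varepsilon_N=(\log N)^k/\sqrt N .$$
For a probing signal with $r$ sinusoids, the results are as follows.

| Sampling | Order of the best error divided by $\varepsilon_N$, for fixed $r$ | Sinusoids needed for error $O(\varepsilon_N)$ |
|---|---|---|
| Arbitrary instants | $1$, for $r\ge2$ | $2$ |
| Uniform, free period | between $\log^{(8r+3)}N$ and $\log^{(\lfloor (r-2)/8\rfloor)}N$, for $r\ge10$ | $\Theta(\log^*N)$ |
| Uniform, prescribed period | $(\log N)^{1/(2r-2)}$, for $r\ge2$ | $\Theta(\log\log N)$ |

The second row rests on a gap property of sampled multi-sines that holds uniformly in their frequencies. Its proof starts from the Turán–Nazarov inequality [6] and a discretization idea of Friedland and Yomdin [7], whose own bound depends on the frequencies.

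Section II formulates the problem. Section III gives the lower bounds, and Section IV the experiments and estimates. An example follows in Section V and conclusions in Section VI. Proofs are collected in the appendix.

Throughout, $\mathbf i=\sqrt{-1}$ and $\operatorname{sinc}x=(\sin x)/x$. Iterated logarithms are defined by $\log^{(0)}N=N$ and $\log^{(j+1)}N=\max\{1,\log\log^{(j)}N\}$, and $\log^*N$ is the least $j$ with $\log^{(j)}N=1$. For a polynomial $g$, $\|g\|_1$ is the sum of the absolute values of its coefficients. The positive constants $c$ and $K$ may change between occurrences. Unless stated otherwise, they depend only on $k$, $\omega$, the noise level, and the sampling period when it is prescribed. The data length $N$ is assumed to exceed such a constant.

## II. Problem Formulation and Preliminaries

It is shown in [1] that a well-posed NDS with QBTI subsystems has a lumped model
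$$E\dot x=Ax+Bu+\Gamma_x(x\otimes x)+\Gamma_u(x\otimes u),\qquad y=Cx+Du. \tag{1}$$
Here $u$ and $y$ are scalar. Define $\psi_1=(\mathbf i\nu E-A)^{-1}B$ and
$$\psi_n=(\mathbf in\nu E-A)^{-1}\Big[\Gamma_x\sum_{l=1}^{n-1}\psi_l\otimes\psi_{n-l}+\Gamma_u\psi_{n-1}\Big].$$
The generalized transfer functions of [1] at $(\mathbf i\nu,\dots,\mathbf i\nu)$ are $H_1(\nu)=C\psi_1+D$ and $H_n(\nu)=C\psi_n$ for $n\ge2$. The objective is to estimate $H_k(\omega)$ for given $k\ge1$ and $\omega>0$.

For a proper rational matrix $G$ whose impulse response consists of the measures $g_{ij}$, let
$$\|G\|_w=\max_i\sum_j\int_{[0,\infty)}e^t\,|g_{ij}|(dt).$$
Denote the products of $(sE-A)^{-1}$ with $B$, $\Gamma_x$ and $\Gamma_u$ by $G_B$, $G_x$ and $G_u$.

**Assumption 1.** The inverse of $sE-A$ exists, is proper, and has its poles in $\operatorname{Re}s<-1$. The gains $\|G_B\|_w$, $\|G_x\|_w$ and $\|G_u\|_w$ are at most 1, and so is the sum of the absolute values of the entries of $[C\ D]$. The state dimension is arbitrary.

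Every QBTI system with a regular, impulse free and stable linear part satisfies this assumption after time, state, input and output are rescaled.

**Assumption 2.** The input is continuous on $\mathbb R$ with $|u|\le1/6$. The data are $y_s(t_j)+e_j$, $j=1,\dots,N$, in which $y_s$ is the steady-state response and the $e_j$ are independent Gaussian variables with mean 0 and variance $\sigma^2>0$. The input and the instants may depend on $N$, but not on the data.

The next lemma, a standard contraction argument, defines $y_s$ and gives the properties needed later.

**Lemma 1.** Let Assumption 1 hold. For every continuous complex input with $|u|\le1/6$, the convolution equation
$$x=G_Bu+G_x(x\otimes x)+G_u(x\otimes u)$$
has a unique solution on $\mathbb R$ with $\sup_t\|x(t)\|_\infty\le1/3$. For two such inputs, the outputs $y_s=Cx+Du$ satisfy
$$|y_s(t)-\tilde y_s(t)|\le8\sup_{\tau\ge0}e^{-\tau}|u(t-\tau)-\tilde u(t-\tau)|. \tag{2}$$
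Let $F(a,\varphi)$ be $y_s(0)$ for $u=a\cos(\nu t+\varphi)$. For an even $M>2k$ and $\varphi_q=2\pi q/M$, define
$$f(a)=\frac{2^k}{M}\sum_{q=1}^{M}e^{-\mathbf ik\varphi_q}F(a,\varphi_q). \tag{3}$$
Then $f$ is holomorphic and bounded by $2^k$ in $|a|<1/6$, and $f(-a)=(-1)^kf(a)$. Moreover, for $|a|\le1/12$,
$$|f(a)-H_k(\nu)a^k|\le K|a|^{k+2},\qquad |H_k(\nu)-H_k(\omega)|\le K|\nu-\omega|. \tag{4}$$

The *risk* of an experiment is $\inf_{\widehat H}\sup\mathbb E|\widehat H-H_k(\omega)|$. The infimum is over all estimates, and the supremum is over all systems satisfying Assumption 1.

Consider inputs that are sums of at most $r$ sinusoids with positive frequencies. They are produced by linear generators of order at most $2r$. The infimum of the risk over these inputs is denoted by

- $R_a(N,r)$, when the sampling instants may be chosen arbitrarily;
- $R_u(N,r)$, when $t_j=jT$ and $T>0$ may be chosen;
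- $R_T(N,r)$, when $t_j=jT$ for a prescribed $T>0$.

Clearly $R_a\le R_u\le R_T$. The following inequality is used to bound the last two quantities.

**Lemma 2** (Nazarov [6]). There is an absolute constant $A_0\ge1$ with the following property. If $p(t)=\sum_{l=1}^mc_le^{\mathbf i\beta_lt}$ with real $\beta_l$, and $S$ is a subset of positive measure of a bounded interval $I$, then
$$\sup_I|p|\le(A_0|I|/|S|)^{m-1}\sup_S|p|.$$

## III. Lower Bounds on the Estimation Error

All the lower bounds use a linear filter followed by multipliers. For a finite set $V\subset\mathbb R$, let
$$G_V(s)=\frac1{s+2}\prod_{\nu\in V}\frac{s-\mathbf i\nu}{3(s-\mathbf i\nu+2)}.$$

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $V$ be empty or contain $-\omega$. Let $G=G_V$. For a multi-sine input, $G=\frac12e^{-T}e^{-s\tau}G_V$ with $0\le\tau\le T$ is also allowed. Put $z=Gu$.

Let $g$ be a real polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$ whose part of lowest degree is $\kappa\operatorname{Re}(z^k)$. When $V$ is empty, $z$ is real and $\operatorname{Im}z$ is dropped. Then the risk is at least
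$$\frac{c\,|\kappa|\,|G(\mathbf i\omega)|^k}{\max\Big\{\|g\|_1,\ \big(\sum_{j=1}^Ng(z(t_j))^2\big)^{1/2}\Big\}}. \tag{5}$$

A first consequence is that, on this class, the bias noted in [1] cannot be removed by processing the same steady-state data differently.

**Theorem 1.** Under Assumptions 1 and 2, $R_a(N,1)\ge cN^{-1/(k+2)}$. The same bound holds for every multi-sine whose frequencies include $\omega$ and do not depend on $N$, with $c$ depending on these frequencies. If its nonzero amplitude at $\omega$ is also independent of $N$, the risk is bounded away from zero.

When the frequencies may depend on $N$, the obstruction becomes logarithmic.

**Theorem 2.** Under Assumptions 1 and 2, every experiment has risk at least $c\varepsilon_N$. Moreover, for all $r\ge2$,
$$R_T(N,r)\ge\varepsilon_N\max\big\{c^r(\log N)^{1/(2r-2)},\ c(\log N)^{1/(4r-2)}\big\}. \tag{6}$$

The constant in (6) deteriorates as $T$ grows. Section IV shows that this is a real effect, because a slow clock can interleave samples of very different amplitudes. The next lemma limits how many amplitude scales can be interleaved.

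**Lemma 4.** There is an absolute constant $J_*$ with the following property. Let $x_j=\sum_{l=1}^ra_l\cos(\alpha_lj+\phi_l)$ with arbitrary real parameters, and let $m=2r$. Suppose that
$$J_1\ge\max\{m,J_*\},\qquad J_{i+1}=\exp\exp(J_i^6),\qquad N\ge J_{m+2}.$$
Then for some $i\le m+1$, at most $Ne^{-J_i^3}$ of the indices $j\in\{1,\dots,N\}$ satisfy $J_i<|x_j|\le J_i^5$.

A network may respond strongly on such a rarely visited range without being detected. This leads to the main lower bound.

**Theorem 3.** Under Assumptions 1 and 2, for all $r\ge1$,
$$R_u(N,r)\ge c\,\varepsilon_N\log^{(8r+3)}N .$$

The constant depends neither on $r$ nor on the sampling period, which may tend to zero or to infinity with $N$.

## IV. Nonparametric Estimation with a Modulated Multi-sine

By (4), $H_k(\nu)$ is a Taylor coefficient of $f$. It can therefore be estimated by sweeping the input amplitude slowly. The following differentiation formula gives very little weight to large amplitudes.

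**Lemma 5.** For every integer $n\ge2$ and every $s\in[0,1]$, there are weights $\ell_p(s)$, $p=-n,\dots,n$, with $|\ell_p(s)|\le Ke^{-\sqrt{|p+s|}/4}$, such that
$$\Big|\frac{g^{(k)}(0)}{k!}-\sum_{p=-n}^n\ell_p(s)g(p+s)\Big|\le Ke^{-n}$$
whenever $g$ is holomorphic and bounded by 1 in $|x|<3n$.

Let $P=\lceil\log N\rceil$, $h=1/(18P)$ and $n_c=\lfloor\sqrt N/P\rfloor$. Divide $[0,P)$ into cells $I_i=[(i-1)/n_c,\,i/n_c)$ with midpoints $\xi_i$. Apply an input
$$u(t)=h\,\xi(t)\cos\nu t,\qquad|\xi|\le P,\quad|h\dot\xi|\le N^{-1/2},\quad|\nu-\omega|\le KP/\sqrt N. \tag{7}$$
Fix an even $M>2k$. A sample has *type* $(i,q)$ if $\xi(t_j)\in I_i$ and $\nu t_j\equiv\varphi_q\pmod{2\pi}$. The estimate is computed in two steps.

- **Correlation.** Obtain $\widehat f(\xi_i)$ from (3), replacing $F(a,\varphi_q)$ by the average of the samples of type $(i,q)$. Put $\widehat f(-\xi_i)=(-1)^k\widehat f(\xi_i)$.
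- **Differentiation.** With the weights of Lemma 5 for $n=P-1$, put
$$\widehat H=\frac1{n_ch^k}\sum_{i=1}^{n_c}\sum_{|p|<P}\ell_p(\xi_i)\,\widehat f(p+\xi_i). \tag{8}$$

**Lemma 6.** Let Assumptions 1 and 2 and (7) hold. Suppose that, for some $\Lambda\ge1$, each type $(i,q)$ has at least
$$\frac{Ne^{-\sqrt{\xi_i}/4}}{\Lambda^2n_cM} \tag{9}$$
samples. Then $\mathbb E|\widehat H-H_k(\omega)|\le K\Lambda\varepsilon_N$.

It remains to satisfy (9) with few sinusoids.

**Theorem 4.** Under Assumptions 1 and 2, the following bounds hold.

1. $R_T(N,1)\le KN^{-1/(k+2)}$, and this is attained by a correlation estimate.
2. $R_a(N,2)\le K\varepsilon_N$.
3. $R_T(N,r)\le K\varepsilon_N(\log N)^{1/(2r-2)}$ for $r\ge2$.
4. $R_u(N,r)\le K\varepsilon_N\log^{(\lfloor(r-2)/8\rfloor)}N$ for $r\ge10$.

The constants in Theorems 2–4 do not depend on $r$. Together with Theorem 1, this immediately gives the following conclusion.

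**Corollary 1.** Under Assumptions 1 and 2, the number of sinusoids required for a risk $O(\varepsilon_N)$ is as follows.

- With arbitrary instants, two are necessary and sufficient.
- With uniform sampling and a free period, $\frac18\log^*N-O(1)$ are necessary and $8\log^*N+2$ are sufficient.
- With a prescribed period, $\Omega(\log\log N)$ are necessary and $\lceil\log\log N\rceil+1$ are sufficient.

The cost measured here is the number of samples, not the duration of the experiment. The design for the free period uses $T\ge\sqrt N$.

## V. A Numerical Example

Consider a chain whose first subsystem is $\dot z=-2z+u$. For $j=2,\dots,n$, the $j$-th subsystem is
$$0=-x_1+v_1,\qquad0=-x_2+x_1v_2 .$$
It receives $v_1=z$ and $v_2=z^{j-1}$, and sends $x_2=z^j$. A sensor forms $y=\sum_{j=1}^n\theta_jz^j$, in which only the interaction parameters $\theta_j$ are unknown and $\sum_j|\theta_j|\le1$. Then $H_k(\omega)=\theta_k/(2+\mathbf i\omega)^k$.

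Every admissible input gives $|z|\le1/12$. Take $n=5$ and
$$\theta=\pm(60,\ 0,\ -34560,\ 0,\ 3981312)/4015932 .$$
Then $y=\pm\sin(5\arcsin12z)/4015932$. The largest possible output is five times smaller than that of the linear chain with the same $\theta_1$. Thus the higher order interactions mask the first one for all admissible inputs at once. The masking factor equals the degree, and degrees of order $\log N$ are available at the noise level $N^{-1/2}$.

The proofs of Theorem 3 and of the first claim of Theorem 2 use only this chain, with $n=O(\log N)$. These two bounds therefore also hold for estimating the single interaction parameter $\theta_k$ of an NDS of logarithmic size whose subsystems and topology are known.

## VI. Conclusions

Minimax rates have been obtained for the nonparametric stage of QBTI network identification, for scalar signals, equal frequency arguments and experiments fixed in advance. A tuned correlation estimate is rate optimal for one sinusoid. Amplitude modulation improves its rate to $(\log N)^k/\sqrt N$, and no experiment does better. Uniform sampling reaches this rate only with an unbounded number of sinusoids, although a slow clock makes that number grow extremely slowly.

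The results are asymptotic and the constants have not been optimized. They do not exclude the rate $N^{-1/2}$ for a fixed finite parametrization. Open issues include the exact multiple of $\log^*N$, distinct frequency arguments, and the use of transients from a known initial state.

## Appendix. Proofs of the Technical Results

**Proof of Lemma 1.** The right side of the convolution equation maps the ball of radius $1/3$ into itself, since $1/6+1/9+1/18=1/3$. It is a contraction there with factor $2/3+1/6=5/6$. A filter with $\|G\|_w\le1$ also does not increase the seminorm $|x|_t=\sup_{\tau\ge0}e^{-\tau}\|x(t-\tau)\|_\infty$. Hence
$$|x-\tilde x|_t\le\tfrac43|u-\tilde u|_t+\tfrac56|x-\tilde x|_t,$$
which gives (2).

The Picard iterates are polynomials in $a$ and converge uniformly. So $F$ is holomorphic in $a$, and $|F|\le1/3$. Comparing powers of $a$ shows that the coefficient of $a^n$ contains only harmonics $e^{\mathbf ij\varphi}$ with $|j|\le n$, and that $e^{\mathbf in\varphi}$ has the coefficient $2^{-n}H_n(\nu)$. As $M>2k$, the Taylor series of $f$ starts with $H_k(\nu)a^k$.

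The parity of $f$ follows from $F(-a,\varphi)=F(a,\varphi+\pi)$, and Cauchy's estimate then gives the first bound in (4). By (2), replacing $\nu$ by $\omega$ changes $f$ by at most $K|\nu-\omega|$ on the whole disc. Cauchy's estimate gives the second bound. ◇

**Proof of Lemma 3.** Each factor of $G_V$ has gain $\|\cdot\|_w=1$, and this gain is submultiplicative. Take as states the real and imaginary parts of the signals along the cascade, including the state of each first order lag. For each monomial of degree between 2 and $\deg g$, add an algebraic state equal to the product of two earlier states. Then $\|G_B\|_w\le1$ and $G_u=0$, while $G_x$ is constant with at most one unit entry in each row.

Let $Y$ be the denominator of (5). The two systems with outputs $\pm g(z)/Y$ satisfy Assumption 1. Their values of $H_k(\omega)$ are $\pm H$, where
$$H=\frac{\kappa}{2Y}\Big[G(\mathbf i\omega)^k+\overline{G(-\mathbf i\omega)}^{\,k}\Big].$$
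Either $G$ is real or $G(-\mathbf i\omega)=0$, so $|H|\ge|\kappa||G(\mathbf i\omega)|^k/(2Y)$.

Now apply the two-point argument of Le Cam [8]. The means of the two data vectors are at distance at most 2, so their densities satisfy $\int\min(p_+,p_-)\ge c$. For every estimate,
$$\mathbb E_+|\widehat H-H|+\mathbb E_-|\widehat H+H|\ge2|H|\int\min(p_+,p_-).$$
This proves (5) for $G_V$.

For the delayed filter, place $\frac12e^{-T}(1+s\tau/n)^{-n}$ in front of the cascade. Its partial products have gain at most $\frac12e^{-T}(1-\tau/n)^{-n}$, which is below 1 for large $n$. As $n\to\infty$, its frequency response converges to that of $\frac12e^{-T}e^{-s\tau}$ at the finitely many frequencies involved. So (5) passes to the limit. ◇

**Proof of Theorem 1.** For one sinusoid of frequency $\nu$, take $V=\{-\nu,-\omega\}$. For fixed frequencies, let $V$ contain all of them with both signs, except $+\omega$. In both cases $|z(t)|$ is a constant $\varrho\le1/6$.

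The polynomial $\operatorname{Re}(z^k)(\varrho^2-|z|^2)$ vanishes at all samples, so Lemma 3 bounds the risk below by $c\varrho^2$. This proves the last claim. The polynomial $\operatorname{Re}(z^k)$ gives the bound $c/\max\{1,\sqrt N\varrho^k\}$. For every $\varrho$, one of these two bounds is at least $cN^{-1/(k+2)}$. ◇

**Proof of Theorem 2.** For odd $n$, let $S_n(w)=\sin(n\arcsin w)$, which is a Chebyshev polynomial up to sign. Let $W_n(w)=S_n(w)/(nw)$. This is an even polynomial with $W_n(0)=1$. Moreover,
$$\begin{gathered}\|S_n\|_1,\ \|W_n\|_1\le3^n,\qquad|S_n(w)|\le(2|w|)^n\quad(|w|\ge1),\\ |S_n(w)|\le1,\qquad|W_n(w)|\le\min\{1,1/(n|w|)\}\quad(|w|\le1).\end{gathered} \tag{A1}$$
For $0<Z\le1$, put
$$g(z)=\operatorname{Re}\big[(nz/Z)^k\big]\,W_n(|z|/Z)^{k+1}.$$
Then
$$\kappa=(n/Z)^k,\qquad\|g\|_1\le(5/Z)^{(2k+1)n},\qquad|g(z)|\le\min\Big\{1,\frac Z{n|z|}\Big\}\quad(|z|\le Z).$$
Let $\Delta=\log N/[(8k+4)\log(5/Z)]$. When $\Delta\ge1$, take the largest odd $n\le\Delta$. Then $n\ge\Delta/3$ and $\|g\|_1\le N^{1/4}$. With $V=\emptyset$ and $Z=1$, Lemma 3 gives the first claim.

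For (6), let $z=\frac12e^{-T}G_Vu$ and $Z=\max_{[0,NT]}|z|$. Two choices of $V$ are used.

- If $V=\emptyset$, then $z$ has at most $m=2r$ exponential terms and $|G_V(\mathbf i\omega)|\ge c$.
- If $V$ consists of $-\omega$ and the negatives of the input frequencies, then $z$ has at most $m=r$ terms and $|G_V(\mathbf i\omega)|\ge c^r$.

Put $\vartheta=1/(m-1)\le1$. It suffices to bound the risk below by $c|G_V(\mathbf i\omega)|^k\varepsilon_N(\log N)^{\vartheta/2}$.

If $Z=0$ or $\Delta<1$, then $Z^k\le5^kN^{-1/12}$. The polynomial $\operatorname{Re}(z^k)$ gives the stronger bound $c|G_V(\mathbf i\omega)|^kN^{-5/12}$.

Suppose that $\Delta\ge1$. By Lemma 2, the inequality $n|z|\le vZ$ holds on a fraction at most $A_0(v/n)^\vartheta$ of $[0,NT]$. Therefore
$$\frac1{NT}\int_0^{NT}g(z(t))^2dt\le\int_1^\infty\frac2{v^3}A_0\Big(\frac vn\Big)^{\vartheta}dv\le2A_0n^{-\vartheta}.$$
Hence some $\tau\in[0,T]$ satisfies $\sum_jg(z(jT-\tau))^2\le2A_0Nn^{-\vartheta}$. With this delay, Lemma 3 bounds the risk below by
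$$c|G_V(\mathbf i\omega)|^kZ^{-k}n^{k+\vartheta/2}/\sqrt N .$$
The claim follows from $n\ge\Delta/3$ and $Z^{-k}[\log(5/Z)]^{-k-1}\ge c$. ◇

**Proof of Lemma 4.** Assume that the conclusion fails for every $i\le m+1$. It will be shown that this produces $m+1$ linearly independent vectors in $\mathbb C^m$.

*Step 1: a residue class for each scale.* Fix $i$, and write $J=J_i$, $\delta=e^{-J^3}$ and $\eta=\delta/(4m)$. Dirichlet's approximation theorem gives a positive integer
$$Q=Q_i\le\lceil2\pi/\eta\rceil^r\le e^{J^5}$$
and numbers $\mu_l\equiv Q\alpha_l\pmod{2\pi}$ with $|\mu_l|\le\eta$. Some residue class $b,b+Q,\dots,b+(n-1)Q$ of $\{1,\dots,N\}$ has more than $\delta n$ members with $J<|x_j|\le J^5$. Its size satisfies $n\ge N/(2Q)\ge4m/\delta$. The function
$$p(t)=\sum_la_l\cos(\mu_lt+\alpha_lb+\phi_l)$$
equals $x_{b+Qt}$ at every integer $t$.

Write $\partial=d/dt$. The derivative $p'$ is annihilated by $\prod_l(\partial^2+\mu_l^2)$. On an interval of length $1/\eta$ with center $t_0$, each factor equals $w^{-1}\partial\,w^2\partial\,w^{-1}$, where $w=\cos\mu_l(t-t_0)>0$. By Rolle's theorem, $p'$ vanishes identically or has fewer than $m$ zeros there. Thus $[0,n]$ splits into at most $m(\eta n+1)\le\delta n/2$ intervals on which $p$ is monotone.

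As in [7], this converts counting into measure. On each such interval the set $\{|p|\le Y\}$ is an interval, and the number of its integers is at most its length plus one. Suppose that $\delta'\ge\delta$, and that $|p|\le Y$ at $\delta'n$ or more of the integers $0,\dots,n-1$. Then $|p|\le Y$ on a subset of $[0,n]$ of measure at least $\delta'n/2$. Lemma 2 gives
$$|p(t)|\le\big[2A_0(1+|t|/n)/\delta'\big]^mY\qquad(t\in\mathbb R). \tag{A2}$$

Define $\chi(j)=\operatorname{sinc}^{2m+2}(j/N)$ and
$$\Omega_i=\frac QN\sum_{j\in\mathbb Z,\ j\equiv b\ (\mathrm{mod}\ Q)}\chi(j)\,x_j^2 .$$
With $\delta'=\delta$ and $Y=J^5$, (A2) gives $|x_j|\le[6A_0(1+|j|/N)/\delta]^mJ^5$ for all $j\equiv b$. Also, $\chi(j)\le[2/(1+|j|/N)]^{2m+2}$.

Next take $\delta'=1/2$, and let $Y$ be a median of $|p(0)|,\dots,|p(n-1)|$. One of these values exceeds $J$, so (A2) gives $Y\ge J(8A_0)^{-m}$. Also, $\chi\ge2^{-2m-2}$ on $[1,N]$. Consequently, for an absolute constant $K_0$ and a large enough $J_*$,
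$$K_0^{-m}J_i^2\le\Omega_i\le K_0^m\delta^{-2m}J_i^{10}\le e^{J_i^5}. \tag{A3}$$

*Step 2: one seminorm for all scales.* Write $x_j=\sum_{l=1}^mc_le^{\mathbf i\gamma_lj}$, and let $\Phi(\beta)=N^{-1}\sum_{j\in\mathbb Z}\chi(j)e^{\mathbf i\beta j}$. By Poisson summation, $\Phi(\beta)=0$ unless $\beta$ is within $(2m+2)/N$ of $2\pi\mathbb Z$.

Let $\bar Q=\exp(J_{m+1}^5)$. Call a rational number $\rho$ a *label* of the pair $(l,l')$ if its denominator is at most $\bar Q$ and $\gamma_l-\gamma_{l'}-2\pi\rho$ is within $(2m+2)/N$ of $2\pi\mathbb Z$.

Along a closed walk of at most $m$ labelled pairs, the labels add up to a rational number with denominator at most $\bar Q^m$. This number is within $m(m+1)/N<\bar Q^{-m}$ of an integer, so it is an integer. Using a spanning forest, one can therefore choose $\rho_1,\dots,\rho_m$ such that every label of $(l,l')$ is congruent to $\rho_l-\rho_{l'}$ modulo 1.

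Put $\beta_l=\gamma_l-2\pi\rho_l$, and define a seminorm on $\mathbb C^m$ by
$$\|w\|_*^2=\frac1N\sum_{j\in\mathbb Z}\chi(j)\Big|\sum_lw_lc_le^{\mathbf i\beta_lj}\Big|^2 .$$
It does not depend on $i$. Expanding the indicator of the residue class of Step 1 gives
$$\Omega_i=\sum_{l,l'}c_l\bar c_{l'}\sum_{v=0}^{Q-1}e^{2\pi\mathbf ivb/Q}\,\Phi(\gamma_l-\gamma_{l'}-2\pi v/Q).$$
In a nonzero term, $v/Q$ is a label of $(l,l')$. Hence
$$\Omega_i=\sum_{l,l':\ Q(\rho_l-\rho_{l'})\in\mathbb Z}c_l\bar c_{l'}\,e^{2\pi\mathbf ib(\rho_l-\rho_{l'})}\,\Phi(\beta_l-\beta_{l'}).$$

The condition $Q(\rho_l-\rho_{l'})\in\mathbb Z$ is an equivalence relation. A class with representative $l_0$ contributes $\|w\|_*^2$, where $w_l=e^{2\pi\mathbf ib(\rho_l-\rho_{l_0})}$ on the class and $w_l=0$ elsewhere. There are at most $m$ classes. By (A3), there is thus a vector $w^{(i)}$, whose nonzero entries are $Q_i$-th roots of unity, such that
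$$J_i^2/(mK_0^m)\le\|w^{(i)}\|_*^2\le e^{J_i^5}. \tag{A4}$$

*Step 3: independence.* Suppose that $w^{(i)}$ is the first of these vectors that lies in the span of its predecessors. Then $i\ge2$. Put $J=J_{i-1}$ and $Q'=Q_1\cdots Q_{i-1}\le e^{2J^5}$.

The matrix $[w^{(1)}\cdots w^{(i-1)}]$ has a nonzero minor of order $i-1$. This minor is an algebraic integer of degree at most $Q'$, and all its conjugates have modulus at most $m!$. The product of the conjugates is a nonzero integer, so the minor has modulus at least $(m!)^{1-Q'}$. By Cramer's rule, the coefficients expressing $w^{(i)}$ have modulus at most $(m!)^{Q'}$. Note that this bound does not involve $Q_i$.

Now (A4) gives
$$J_i\le(mK_0^m)^{1/2}\,m\,(m!)^{Q'}e^{J^5}.$$
Since $m\le J$, the logarithm of the right side is at most $2J^2e^{2J^5}$ for a large enough $J_*$. This contradicts $\log J_i=e^{J^6}$. So the $m+1$ vectors are independent, which is impossible. ◇

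**Proof of Theorem 3.** Let $m=2r$, and enlarge $J_*$ as needed, depending on $k$. If $\log^{(4m+3)}N<J_*$, the claim follows from Theorem 2.

Otherwise take $J_1=\log^{(3m+3)}N$, which is at least $\max\{m,J_*\}$. Since $J_{i+1}\le\exp\exp\exp J_i$, we have $J_{m+1}\le\log^{(3)}N$ and $J_{m+2}\le N$. Let $V=\emptyset$ and $d=\frac14\log N$. Apply Lemma 4 to $x_j=d\,z(jT)$, and let $J\in[J_1,d^{1/3}]$ be the scale it provides.

Choose an odd $n\in[J^2,J^2+2)$, put $p=2kn$, and choose an odd $n'\in[d/p,\,d/p+2)$. Define
$$g(z)=S_n(dz/J)^k\,W_{n'}(z)^p .$$
Let $|z|\le1$ and $x=dz$. By (A1), $|g|\le1$ when $|x|\le J$, and otherwise
$$|g|\le\big(|x|\min\{1,p^2/x^2\}\big)^{kn}.$$
For a large enough $J_*$, $p^2\le J^5$ and $p^p\le e^{J^3}$. Hence $g^2\le e^{J^3}$ throughout, and $|g|\le1$ when $|x|>J^5$. Lemma 4 then gives $\sum_jg(z(jT))^2\le2N$.

Moreover, $n=O(d^{2/3})$, so
$$\|g\|_1\le(3d)^{kn}3^{d+2p}\le\sqrt N,\qquad\kappa=(nd/J)^k\ge Jd^k .$$
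By Lemma 3, the risk is at least $cJ_1\varepsilon_N\ge c\,\varepsilon_N\log^{(8r+3)}N$. ◇

**Proof of Lemma 5.** Following Ingham [9], put $\Psi(\zeta)=\prod_{q\ge1}\operatorname{sinc}(\zeta/(4q^2))$. Note that $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$ and $\sum_q1/(4q^2)<1/2$. In addition, $\lfloor\sqrt{|\zeta|}/4\rfloor$ of the factors have an argument of modulus at least 4. Hence
$$|\Psi(\zeta)|\le\exp\big(1+|\operatorname{Im}\zeta|/2-\sqrt{|\zeta|}/4\big). \tag{A5}$$

Let $\Pi(w)=\prod_{|p|\le n}(w-p)$ and $L_p(w)=\Pi(w)/[(w-p)\Pi'(p)]$. For $|w|\le5/2$ we have $|\Pi(w)|\le K(n!)^2$, whereas $|\Pi'(p)|=(n+p)!\,(n-p)!\ge(n!)^2$. The maximum principle gives $|L_p|\le K$ on this disc.

For $|x|\le1$, put $w=x-s$. Apply Hermite's interpolation formula to $\zeta\mapsto g(\zeta+s)\Psi(w-\zeta)$ at the point $\zeta=w$. This gives
$$g(x)=\sum_pL_p(w)\Psi(w-p)g(p+s)+\frac1{2\pi\mathbf i}\oint_{|\zeta|=2n}\frac{\Pi(w)\,g(\zeta+s)\Psi(w-\zeta)}{\Pi(\zeta)(\zeta-w)}\,d\zeta .$$
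On the contour, $|\Pi(\zeta)|\ge(3n^2)^n$ and $|\Psi(w-\zeta)|\le Ke^n$. Since $n!\le e(n/2)^n$, the integral is at most $K(e/12)^n\le Ke^{-n}$.

Define $\ell_p(s)$ as the coefficient of $x^k$ in $L_p(x-s)\Psi(x-s-p)$. Both claims follow from (A5) and Cauchy's estimate on $|x|=1$. ◇

**Proof of Lemma 6.** Compare $u$ with $h\xi_i\cos\nu t$ in (2). Since $h/n_c\le KN^{-1/2}$, the mean of a sample of type $(i,q)$ is within $KN^{-1/2}$ of $F(h\xi_i,\varphi_q)$.

Each node in (8) is a cell midpoint up to sign, and $\sum_p|\ell_p|\le K$. Apply Lemma 5 to $g(x)=2^{-k}f(hx)$. Together with (4), this bounds the bias by
$$Kh^{-k}(N^{-1/2}+e^{-P})+K|\nu-\omega|\le K\varepsilon_N .$$

The variables $\widehat f(\xi_i)$ are independent. By (9), their variances are at most $K\Lambda^2n_ce^{\sqrt{\xi_i}/4}/N$. The total coefficient of $\widehat f(\xi_i)$ in (8) has modulus at most $Kh^{-k}e^{-\sqrt{\xi_i}/4}/n_c$. As $\sum_ie^{-\sqrt{\xi_i}/4}\le Kn_c$, the variance of $\widehat H$ is at most $K\Lambda^2h^{-2k}/N$. ◇

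**Proof of Theorem 4.** For a prescribed $T$ and a large power of two $M$, choose $\nu=2\pi q_0/(MT)$ with $q_0$ odd and $|\nu-\omega|\le2\pi/(MT)$. Any $M$ consecutive samples then meet each phase $\varphi_q$ once. This choice is used in parts 1 and 3.

*Part 1.* Take $M\in[\sqrt N,2\sqrt N)$ and $u=a\cos\nu t$ with $a=N^{-1/(2k+4)}$. Multiply the data by $(2/a)^ke^{-\mathbf ik\nu t_j}$, and average over the first $M\lfloor N/M\rfloor$ samples. The mean is $f(a)/a^k$. By (4), the expected error is at most $K(a^2+a^{-k}N^{-1/2})\le KN^{-1/(k+2)}$.

*Part 2.* Take $\nu=\omega$, $M=2k+2$ and $\xi=P\cos\delta t$, so that $u$ has two sinusoids. For a small enough $\delta>0$, (7) holds and each type occurs at $N$ or more instants. After rounding up, the numbers (9) add up to at most $KN/\Lambda^2+Pn_cM$. This is at most $N$ for a constant $\Lambda$, so Lemma 6 applies.

*Part 3.* Let $n=\min\{r-1,\lceil\log P\rceil\}$, and put
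$$U(v)=\sum_{1\le j\le n,\ j\equiv n\ (\mathrm{mod}\ 2)}(\lambda v)^j,\qquad\xi(t)=U\Big(\cos\frac{\pi t}{2NT}\Big).$$
Here $\lambda\in[1,P^{1/n}]$ is fixed by $U(1)=P$. Take $M\in[\sqrt N/P,\,2\sqrt N/P)$. Since $U$ has a fixed parity, $u$ has $n+1\le r$ sinusoids. Since $|U'|\le nP$ on $[-1,1]$, (7) holds.

For $w=\lambda v\ge0$, let $X=\sum_{j=0}^nw^j$. Comparing coefficients gives $dX/dw\le X^2$. The inequality $2w^j\le w^{j-1}+w^{j+1}$ gives $X\le2(1+U)$. Therefore
$$U'\le\min\{nP,\ 4\lambda(1+U)^2\}\quad\text{on }[0,1].$$

On $[0,NT]$, $\xi$ decreases from $P$ to 0. By the first bound on $U'$, it stays in each cell for at least $2\sqrt N/(\pi n)\ge2M$ sampling periods. By the second, it stays in $I_i$ for at least $cN/[n_c\lambda(2+\xi_i)^2]$ periods. So each type $(i,q)$ has at least $cN/[n_cM\lambda(2+\xi_i)^2]$ samples. Thus (9) holds with $\Lambda^2=K\lambda\le KP^{1/(r-1)}$.

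*Part 4.* Fix $X_*$ such that $1\le(8\log X)^2\le X/2$ for all $X\ge X_*$, and let $L_0=\lfloor(r-2)/8\rfloor$. Start a list with $P$ and apply $X\mapsto(8\log X)^2$ repeatedly. Stop when the list has $L_0$ terms or its last term is at most $X_*$. By induction, its $j$-th term is at most $(100\log^{(j)}N)^2$. Write the list increasingly as $X_1<\dots<X_L=P$. Then
$$X_1\le K(\log^{(L_0)}N)^2,\qquad X_{l+1}=e^{\sqrt{X_l}/8},\qquad X_l\ge2^{l-1}.$$

Let $Q=2L+1$. Assign to each residue $b$ modulo $Q$ a value $a_b\in\{X_1,\dots,X_L\}$, so that $X_l$ is used at least $2^{-l-1}Q$ times. This is possible because $Q/2+L\le Q$. Let $M$ be the least power of two above $2k$, let $\nu=\omega$, and choose $T\ge\sqrt N$ with $\omega T\equiv2\pi/M\pmod{2\pi}$. Put
$$a(v)=\sum_{b=1}^{Q}a_b\Big[\frac{\sin\pi(v-b)}{Q\sin(\pi(v-b)/Q)}\Big]^2,\qquad\xi(t)=a(t/T)\cos\frac{\pi t}{2NT}.$$

These Fejér kernels are nonnegative and add up to 1. Hence $a(b)=a_b$ and $0\le a\le P$. The function $a$ has period $Q$ and at most $2Q-1$ exponential terms, with frequencies below $2\pi$ in modulus. Bernstein's inequality gives $|a'|\le2\pi P$, so (7) holds. The input has at most $2(2Q-1)=8L+2\le r$ sinusoids.

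For a cell $I_i$, let $l$ be the least index with $X_l\ge i/n_c$. The real $j\in[0,N]$ with $X_l\cos(\pi j/(2N))\in I_i$ form an interval of length at least $2N/(\pi n_cX_l)\ge2QM$. Since $Q$ and $M$ are coprime, each type $(i,q)$ has at least
$$c\,2^{-l}N/(n_cMX_l)$$
samples. For $l=1$, this gives (9) with $\Lambda^2=KX_1$. For $l\ge2$,
$$2^{-l}/X_l\ge\tfrac12X_l^{-2}=\tfrac12e^{-\sqrt{X_{l-1}}/4}\ge c\,e^{-\sqrt{\xi_i}/4},$$
so (9) holds as well. Lemma 6 completes the proof. ◇
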